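# Minimax Rates for Estimating Continuous Treatment Effects from Recourse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse explanation names the nearest treatment at which a failed unit would have succeeded. Such explanations are known to identify scalar dose-response curves without overlap. We determine how much statistical information they carry, for any number $d$ of jointly administered treatments. Each unit has its own success region, a set of positive reach that need not be convex, and each unit is observed once. Our positivity condition allows the doses of interest never to be assigned. The minimax integrated squared error is then of order $1/n$ for $d\le2$, $(\log n)/n$ for $d=3$, and $n^{-2/(d-1)}$ for $d\ge4$. No adaptive experiment improves these rates. For $d\ge2$, every non-adaptive trial that records only outcomes is polynomially slower. For $d\ge4$, the rate is the one attainable when all units share a single region. The optimal estimator is a clipped sample mean with no bandwidth. It rests on an exact inversion formula, obtained by offsetting the response boundary through an imaginary distance. We also find the minimax rates with covariates and, up to a logarithm, the price of inexact explanations.

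## 1 Introduction

Treatments often have several continuous components, such as the doses in a drug combination or the prices in a bundle. Routine practice explores few of their combinations, and a trial that explores all of them is expensive. It is therefore natural to ask whether the explanations attached to failures can do the work of a trial.

**Recourse data offer a route around overlap.** A counterfactual recourse is the cheapest change that would have reversed a negative outcome [2, 3]. Marchese, Berrevoets, Martin and Verboven [1] proposed treating recorded recourses as causal evidence. For a scalar treatment and a threshold response, they identify the dose-response curve by reweighting the revealed thresholds. They also treat several thresholds, provided that their number is known and each recourse can be matched to one of them.

**Identification does not say what an explanation is worth.** The analysis in [1] gives no error rates and assumes exact explanations. With one threshold, a recourse reveals the unit's entire response. With several treatments, it reveals one point on the boundary of a region, and the next recourse concerns a different region.

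**Heterogeneity rules out geometric reconstruction.** Suppose that all units shared one smooth convex region. Intersecting the half-spaces revealed by their recourses would recover it at rate $n^{-2/(d-1)}$ [4, 5]. When regions differ between units, those half-spaces cannot be intersected, and no individual region can be learned.

**The optimal rate changes regime at three treatments.** We show that the population response surface can nevertheless be estimated with mean integrated squared error of order

$$\Delta_n=\begin{cases}n^{-1},& d\le2,\\ n^{-1}\log(2+n),& d=3,\\ n^{-2/(d-1)},& d\ge4,\end{cases}\tag{1}$$

and that this order is optimal, including the logarithm. The surface need not be continuous in the dose.

**Contributions.** There are four.

*Light-tailed inversion.* We write the indicator of a success region as a boundary integral whose kernel has much lighter tails than the classical Gauss kernel (Proposition 1).

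*Optimal estimation.* We turn this formula into an unbiased pseudo-outcome whose clipped mean attains (1) (Theorem 1).

*Inexact explanations.* Arbitrary reporting errors of mean size $\sigma$ add at most $O(\sigma\log(2+1/\sigma))$ to the risk bound. A root-$n$ estimate of the propensity leaves the rate unchanged (Theorem 2).

*Matching lower bounds.* No design beats (1), and for $d\ge2$ non-adaptive trials without explanations cannot beat $n^{-2/(d+1)}$ (Theorem 3). We also determine the minimax rate for the conditional dose response (Theorem 4).

## 2 Estimating the Dose-Response Surface: Problem Formulation

**Structural causal model.** We use the model of [1] with a vector treatment:

$$\mathbf X=f_X(U_X),\qquad T=f_T(\mathbf X,U_T),\qquad Y=f_Y(\mathbf X,T,U_Y)\in\{0,1\}.$$

The noise variables are independent. The dose $T$ lies in a compact convex set $\mathcal T\subset\mathbb R^d$ and has conditional density $p(t\mid\mathbf x)$, called the *design*. The design is known except in Theorem 2. A unit's *success region* is

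$$R=\{t\in\mathcal T:f_Y(\mathbf X,t,U_Y)=1\}.$$

Thus $Y(t)=\mathbf 1_R(t)$, and $R$ is independent of $T$ given $\mathbf X$. Throughout, $m=d-1$.

**Counterfactual recourse.** Let $D(w)$ be the Euclidean distance from $w$ to $R$. For $w\notin R$, let $Z(w)$ be a nearest point of $R$ and put $\nu(w)=(w-Z(w))/D(w)$. The recourse of a failed unit is the shift from $T$ to $Z(T)$. Any known positive definite quadratic cost reduces to this case by a linear change of coordinates.

**Data and explanations.** We observe $n$ i.i.d. records $(\mathbf X_i,T_i,Y_i,Z_i)$. The point $Z_i$ is present only if $Y_i=0$.

**Goal.** Fix a compact set $G\subset\mathcal T$ of target doses, with nonempty interior. We estimate $\mu(t)=\mathbb E[Y(t)]$ under the loss

$$\operatorname{MISE}(\hat\mu)=\mathbb E\int_G\big(\hat\mu(t)-\mu(t)\big)^2dt.$$

Section 5 also treats the conditional average dose response (CADR), $\mu(\mathbf x,t)=\mathbb E[Y(t)\mid\mathbf X=\mathbf x]$.

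**Assumptions.** The *normal bundle* of $R$ is $\operatorname{Nor}(R)=\{(Z(w),\nu(w)):0<D(w)<\rho\}$, where $\rho$ is fixed in (R).

- **(R) Positive reach.** The region $R$ is nonempty and compact. For a fixed $\rho\in(0,\infty)$, every $w$ with $D(w)<\rho$ has a unique nearest point in $R$.
- **(F) Faithfulness.** The recorded $Z_i$ is a nearest point of $R_i$ to $T_i$. Theorem 2 relaxes this.
- **(P) Ray positivity.** There are a known closed set $S$, a point $a\in S$, and positive constants $p_0,\varepsilon$ and $\ell\le\rho$ with two properties. First, $p(t\mid\mathbf x)\ge p_0$ whenever $\operatorname{dist}(t,S)\le\varepsilon$. Second, let $\Omega$ be the set of points within $\varepsilon$ of some segment $[a,t]$ with $t\in G$. Almost surely, every $(z,\nu)\in\operatorname{Nor}(R)$ with $z\in\Omega$ satisfies

$$\operatorname{Leb}\{r\in(0,\rho):z+r\nu\in S\}\ge\ell.\tag{2}$$

Condition (2) says that each relevant boundary point has treatment mass behind it. It is a quantitative, multivariate form of recourse positivity in [1]. Both $S$ and $a$ may depend measurably on $\mathbf x$, and we suppress this dependence.

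Every compact convex set satisfies (R) for every $\rho$. Every compact domain with $C^2$ boundary satisfies it for some $\rho$, even if it has holes or several components. For $d=1$, (R) allows an unknown number of success intervals separated by gaps of length at least $2\rho$.

**Surrounding designs.** Call a design *surrounding* if it satisfies (P) with (2) holding for all $z\in\Omega$ and all unit vectors $\nu$. A density bounded below on a neighbourhood of a convex $G$ is surrounding. So are some designs that never assign a dose in $G$. For example, take $G$ to be the unit ball, $S=\{2\le|t|\le3\}$, $|a|=2$, $\varepsilon=1/4$, $\ell=3/4$ and $\rho=6$.

Constants $c,C>0$ depend only on $d,\mathcal T,G,\rho,p_0,\varepsilon,\ell$, and may change between lines.

## 3 Inversion of Counterfactual Recourse

This section is deterministic. We fix $R$ satisfying (R) and express $\mathbf 1_R(t)$ through integrals that one recourse can estimate.

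**The local Steiner formula.** We use the following published facts [6, Theorems 4.8 and 5.6; 7, Theorem 2.1]. On $\{0<D<\rho\}$ we have $\nabla D=\nu$. If $(z,\nu)\in\operatorname{Nor}(R)$ and $0<r<\rho$, then $Z(z+r\nu)=z$. Finally, there are finite signed measures $\Theta_0,\dots,\Theta_m$ on $\operatorname{Nor}(R)$ such that, for bounded Borel $f$,

$$\int_{0<D<\rho}f(w)\,dw=\int_0^\rho\!\!\int f(z+r\nu)\,d\Theta(r)\,dr,\qquad\Theta(r)=\sum_{j=0}^m r^j\Theta_j.\tag{3}$$

For a smooth boundary, $\Theta_j$ is surface area weighted by the $j$th elementary symmetric function of the principal curvatures.

We need two consequences. First, $\partial R$ is Lebesgue-null. Indeed, taking limits of the balls $B(z+r\nu,r)$ shows that each boundary point touches an open ball disjoint from $R$, so it is not a density point of $R$.

Second, for a smooth vector field $V$ and $0\le r<\rho$,

$$\int_{D\le r}\operatorname{div}V\,dw=\int V(z+r\nu)\cdot\nu\,d\Theta(r).\tag{4}$$

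To see this, integrate $\operatorname{div}V$ against the function of $D$ that falls linearly from $1$ to $0$ on $[r,r+\delta]$. Integration by parts gives $\delta^{-1}\int_{r<D<r+\delta}V\cdot\nu\,dw$. Now apply (3) and let $\delta\to0$.

**The Gauss kernel and its tails.** For a dose $t$ and a pair $(z,\nu)$, put

$$h=(z-t)\cdot\nu,\qquad q=\tfrac12|z-t|^2,\qquad N=|h|+q.$$

Let $g_0(q)=(2q)^{-d/2}/|\mathbb S^{d-1}|$. Gauss's formula recovers $\mathbf 1_R(t)$ by integrating $hg_0(q)$ against $\Theta_0$. However, for $d\ge2$ and large $s$, this kernel exceeds $s$ on a set of doses of volume about $s^{-d/(d-1)}$. With that kernel, the argument of Section 4 would give only $n^{-1/(d-1)}$ for $d\ge3$. We replace it by a kernel of size $N^{-m/2}$, using the other measures $\Theta_j$.

**Corrections that integrate to zero.** Let $d\ge2$. For a function $F(h,q)$ and $0\le j\le m$, define

$$L_jF=(2q-h^2)\,\partial_h^j\partial_q^{m-j}F+(m-j)\,\partial_h^j\partial_q^{m-1-j}F-jh\,\partial_h^{j-1}\partial_q^{m-j}F.$$

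Terms with coefficient zero are omitted. Suppose that $F=\Psi(q+rh)$ with $r\in\mathbb C$ and $\Psi$ holomorphic, and put $g=\Psi^{(m-1)}$. Then

$$L_jF=r^j\big[mg+(2q-h^2)g'\big]-jr^{j-1}(h+r)g,\tag{5}$$

with $g$ and $g'$ evaluated at $q+rh$. The next identity is of Minkowski–Hsiung type [8].

**Lemma 1** (Null corrections)**.** *If $t\notin\partial R$ and $F$ is smooth on $\{q>0\}$, then $\sum_j\int L_jF\,d\Theta_j=0$.*

*Proof.* Let $P$ be a polynomial and take $V(w)=P(|w-t|^2/2)(w-t)$ in (4). At $w=z+r\nu$, the argument of $P$ is $u=q+rh+r^2/2$, and

$$V\cdot\nu=(h+r)P(u),\qquad\operatorname{div}V=(m+1)P(u)+2uP'(u).$$

Differentiate (4) at $r\in(0,\rho)$, using (3) on the left. Since $2u-(h+r)^2=2q-h^2$, we obtain

$$\sum_j\int\Big\{r^j\big[mP(u)+(2q-h^2)P'(u)\big]-jr^{j-1}(h+r)P(u)\Big\}\,d\Theta_j=0.$$

For this fixed $r$ and any polynomial $g$, choose $P(u)=g(u-r^2/2)$. By (5), the lemma holds for $F=(q+rh)^k$, for every integer $k\ge0$ and every $r\in(0,\rho)$.

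These functions span all polynomials in $(h,q)$. On $\operatorname{Nor}(R)$, the pair $(h,q)$ stays in a compact subset of $\{q>0\}$. There, $F$ and its derivatives up to order $m$ can be approximated uniformly by a polynomial and its derivatives. This proves the lemma. □

**An imaginary offset.** Lemma 1 allows complex $r$ in (5). For imaginary $r$, the quantity $q+rh$ vanishes only at $z=t$. At $r=i$, its modulus is comparable to $N$. We therefore move the Gauss kernel from $r=0$ to $r=i$.

**Lemma 2** (Tail reduction)**.** *Let $d\ge2$. There is a real smooth function $F$ on $\{q>0\}$, depending only on $d$, for which the functions*

$$k_j=\mathbf 1\{j=0\}\,hg_0(q)+L_jF$$

*satisfy $|k_j|\le CN^{-m/2}$ and $|\nabla_{h,q}k_j|\le CN^{-m/2-1}$ on bounded subsets of $\{q>0\}$.*

*Proof.* Put $\gamma=(d+1)/2$ and $c_d=\Gamma(\gamma)\pi^{-\gamma}$. For $\tau\ge0$ and $\operatorname{Re}\zeta>0$, define, with principal powers,

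$$g_\tau(\zeta)=c_d\int_\tau^\infty(b^2-\tau^2+2\zeta)^{-\gamma}\,db.$$

A beta integral shows that this agrees with $g_0$ at $\tau=0$. Write $g=g_\tau$ and $g'=\partial_\zeta g$. Direct differentiation and the scaling $g_{s\tau}(s^2\zeta)=s^{-d}g_\tau(\zeta)$ give, respectively,

$$\partial_\tau g=-c_d(2\zeta)^{-\gamma}-\tau g',\qquad\tau\,\partial_\tau g=-(m+1)g-2\zeta g'.\tag{6}$$

Now set $\zeta=q+i\tau h$. Apply the first identity in (6) to $h\,\partial_\tau g$ and the second to $i\tau\,\partial_\tau g$. The terms in $\tau hg'$ cancel, leaving

$$ig+(h+i\tau)(\partial_\tau g+ihg')=-c_dh(2\zeta)^{-\gamma}-i\big[mg+(2q-h^2)g'\big].$$

Let $\Psi_\tau$ be the $(m-1)$-fold primitive of $g_\tau$ based at $\zeta=1$, and put $F_\tau(h,q)=\Psi_\tau(q+i\tau h)$. The last display and (5) yield

$$\frac{d}{d\tau}\Big[(i\tau)^j(h+i\tau)\,g_\tau(q+i\tau h)\Big]=-c_dh(i\tau)^j(2q+2i\tau h)^{-\gamma}-iL_jF_\tau.$$

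Define $F=\operatorname{Im}\int_0^1F_\tau\,d\tau$, which is smooth on $\{q>0\}$. Integrating over $\tau\in[0,1]$ and taking real parts gives

$$k_j=\operatorname{Re}\big[i^j(h+i)\,g_1(q+ih)\big]+\frac{c_dh}{2i}\int_{-i}^{i}r^j(2q+2rh)^{-\gamma}\,dr.\tag{7}$$

We bound the two terms in turn. For $b\ge1$,

$$|b^2-1+2(q+ih)|\ge(b-1+N)/\sqrt2.$$

Since $\gamma>1$, it follows that $|g_1(q+ih)|\le CN^{1-\gamma}$ and $|g_1'(q+ih)|\le CN^{-\gamma}$.

In the second term, deform the segment $[-i,i]$ to a unit half-circle on which $\operatorname{Re}(rh)\ge0$. This is permitted because $\operatorname{Re}(q+rh)\ge q>0$ on the enclosed half-disc. On the half-circle,

$$|q+rh|^2\ge q^2+h^2\ge N^2/2.$$

Hence the integral is $O(N^{-\gamma})$. Differentiating under the integral and then deforming shows that its gradient is $O(N^{-\gamma-1})$. Both claims follow, because $|h|\le N$ and $\gamma-1=m/2$. □

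**Localization.** Condition (P) concerns only boundary points in $\Omega$, so we cut the kernel off. Let $\chi(q)$ be smooth, equal to $1$ for $q\le\varepsilon^2/8$ and to $0$ for $q\ge\varepsilon^2/4$. Define

$$\beta(w)=-|w|^2(\chi'g_0)(|w|^2/2),\qquad W_t(w)=-(t-a)\int_0^1\beta\big(w-a-s(t-a)\big)\,ds.$$

The function $\beta$ is smooth, is supported in $B(0,\varepsilon)$, and integrates to one. For $t\in G$, the field $W_t$ is supported in $\Omega$, and $\operatorname{div}W_t(w)=\beta(w-t)-\beta(w-a)$. With $F$ from Lemma 2, set

$$\phi_j(t;z,\nu)=\mathbf 1\{j=0\}\big[\chi(q)\,hg_0(q)+W_t(z)\cdot\nu\big]+L_j(\chi F).$$

For $d=1$, omit the last term. Write $\phi=(\phi_0,\dots,\phi_m)^\top$.

**Proposition 1** (Light-tailed inversion)**.** *For every $R$ satisfying (R) and every $t\in G\setminus\partial R$,*

$$\mathbf 1_R(t)=\int_R\beta(w-a)\,dw+\sum_{j=0}^m\int\phi_j(t;z,\nu)\,d\Theta_j.\tag{8}$$

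*The kernel vanishes unless $z\in\Omega$. For all $t\in G$, $z\in\mathcal T\setminus\{t\}$ and unit vectors $\nu$,*

$$|\phi|\le CN^{-m/2},\qquad|\nabla_{z,\nu}\phi|\le CN^{-m/2-1}.\tag{9}$$

*Proof.* Let $V_\delta(w)=\chi(q/\delta^2)g_0(q)(w-t)$, where $q=|w-t|^2/2$. The field $V_1-V_\delta$ is smooth, with divergence $\delta^{-d}\beta((w-t)/\delta)-\beta(w-t)$. Choose $\delta$ so small that $B(t,\varepsilon\delta)$ misses $\partial R$. Then (4) with $r=0$ gives

$$\mathbf 1_R(t)-\int_R\beta(w-t)\,dw=\int\chi\,hg_0\,d\Theta_0.$$

Adding (4) for $W_t$ and Lemma 1 for $\chi F$ proves (8).

For $d\ge2$, the difference $\phi_j-\chi k_j$ consists of the term $W_t\cdot\nu$ and terms containing a derivative of $\chi$. The latter vanish for $q<\varepsilon^2/8$. The difference is therefore smooth, with bounded values and gradient. Since $N\le C$, Lemma 2 implies (9). For $d=1$, we have $hg_0=\pm1/2$, and (9) is immediate. □

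## 4 Learning Dose-Response Surfaces at the Optimal Rate

**From inversion to weights.** By (3), doses at distance $r$ sample the boundary according to $\sum_jr^j\Theta_j$. We separate these measures by weights that are dual to the monomials along each ray.

Let $\eta(w)=(1-\operatorname{dist}(w,S)/\varepsilon)_+$. Let $\lambda$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[\ell/4,\rho-\ell/4]$ and to $0$ outside $[\ell/8,\rho-\ell/8]$. With $v(r)=(1,r,\dots,r^m)^\top$, define

$$A(z,\nu)=\int_0^\rho\lambda(r)\,\eta(z+r\nu)\,v(r)v(r)^\top dr.$$

There is an $s>0$ such that, for every unit vector $u$, the set $\{r\in(0,\rho):|u^\top v(r)|\le s\}$ has measure at most $\ell/4$. Otherwise, compactness would give a nonzero polynomial that vanishes on a set of positive measure. Under (2), $\lambda\eta=1$ on a set of measure at least $\ell/2$. Hence $A\succeq c_0I$, where $c_0=s^2\ell/4$.

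Let $A^+$ be obtained by applying $x\mapsto1/\max(x,c_0)$ to the eigenvalues of $A$. It equals $A^{-1}$ whenever (2) holds. It is also bounded and Lipschitz in $(z,\nu)$, since Lipschitz functions act on symmetric matrices as Lipschitz maps in Frobenius norm.

**The pseudo-outcome.** For a failed unit, write $D=|T-Z|$ and $\nu=(T-Z)/D$, and put

$$\Phi(t;T,Z)=\lambda(D)\,v(D)^\top A^+(Z,\nu)\,\phi(t;Z,\nu).$$

This is understood as zero when $\lambda(D)=0$. Define

$$\tilde y(t)=\frac{Y\,\beta(T-a)+(1-Y)\,\eta(T)\,\Phi(t;T,Z)}{p(T\mid\mathbf X)}.\tag{10}$$

For $d=1$, replacing $\lambda\eta$ by $p$ would make the weight the reciprocal of the treatment mass behind the boundary. That is the Lynden–Bell weight of [1, 9].

To measure tails, we use the Huber function: $H(u)=u^2$ for $|u|\le1$, and $H(u)=2|u|-1$ otherwise. We also put

$$\psi(u)=\begin{cases}u^2,&d\le2,\\u^2\log(2+1/u),&d=3,\\u^{(d+1)/(d-1)},&d\ge4,\end{cases}\qquad\text{so that }\Delta_n=n\,\psi(1/n).$$

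**Proposition 2** (Unbiasedness and tails)**.** *Under (R), (F) and (P),*

$$\mathbb E[\tilde y(t)\mid\mathbf X,R]=Y(t)\qquad\text{for all }t\in G\setminus\partial R.$$

*Moreover, every record satisfies $\int_GH(u\tilde y(t))\,dt\le C\psi(u)$ for all $u>0$.*

*Proof.* Given $(\mathbf X,R)$, the dose has density $p(\cdot\mid\mathbf X)$. The first term of (10) therefore has mean $\int_R\beta(w-a)\,dw$. By (3), the second has mean

$$\sum_j\int\Big[\int_0^\rho r^j\lambda(r)\eta(z+r\nu)v(r)^\top dr\Big]A^+\phi\,d\Theta_j.$$

The bracket is row $j$ of $A$, and $A^+=A^{-1}$ on $\operatorname{Nor}(R)$ wherever $\phi\ne0$. The sum is thus $\sum_j\int\phi_j\,d\Theta_j$, and (8) gives the first claim.

For fixed $(z,\nu)$, the set $\{t:N\le s\}$ lies in a cylinder of height $2s$ and radius $\sqrt{2s}$. Therefore

$$\operatorname{Leb}\{t:N\le s\}\le Cs^{1+m/2}.\tag{11}$$

If $d=1$ or $Y=1$, then $\tilde y$ is bounded, and the second claim follows from $H(u)\le\min(u^2,2|u|)$. Otherwise, (9) and (11) give

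$$\operatorname{Leb}\{t\in G:|\tilde y(t)|>s\}\le C\min\big(1,s^{-(d+1)/(d-1)}\big).$$

Consequently,

$$\int_GH(u\tilde y)\,dt\le C\int_0^\infty\min(u^2s,u)\,\min\big(1,s^{-(d+1)/(d-1)}\big)\,ds\le C\psi(u).\qquad\square$$

The tail exponent $(d+1)/(d-1)$ equals $2$ exactly when $d=3$. This accounts for the three regimes in (1).

**The estimator.** Let $\hat\mu(t)$ be the sample mean $n^{-1}\sum_i\tilde y_i(t)$, clipped to $[0,1]$.

**Theorem 1** (Upper bound)**.** *Under (R), (F) and (P), $\operatorname{MISE}(\hat\mu)\le C\Delta_n$ for every $n\ge1$.*

*Proof.* The function $H$ is convex and satisfies $H(2u)\le4H(u)$. Hence $H(u+u')\le2H(u)+2H(u')$.

Let $\xi_1,\dots,\xi_n$ be independent and integrable. Split each at $|\xi_i|=1$. Bounding the small parts by their variance and the large parts by their first moment gives

$$\begin{aligned}\mathbb EH\Big(\sum_i(\xi_i-\mathbb E\xi_i)\Big)&\le2\sum_i\mathbb E\big[\xi_i^2;|\xi_i|\le1\big]+8\sum_i\mathbb E\big[|\xi_i|;|\xi_i|>1\big]\\&\le8\sum_i\mathbb EH(\xi_i).\end{aligned}\tag{12}$$

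This is a standard inequality of von Bahr–Esseen type [10].

Boundaries are null sets. By Fubini's theorem and Proposition 2, $\tilde y(t)$ is therefore integrable with mean $\mu(t)$ for almost every $t\in G$. Apply (12) to $\xi_i=\tilde y_i(t)/n$ and integrate:

$$\mathbb E\int_GH\Big(\frac1n\sum_i\tilde y_i(t)-\mu(t)\Big)dt\le Cn\psi(1/n)=C\Delta_n.\tag{13}$$

Since $\mu\in[0,1]$, clipping turns an error $u$ into a squared error of at most $\min(1,u^2)\le H(u)$. □

**Inexact explanations and an estimated design.** Recorded explanations may be rounded, overstated or strategic, as [1] points out. Suppose that failed units report points $\tilde Z_i\in\mathcal T$ instead of $Z_i$. Suppose also that $p$ is replaced by an estimate $\hat p\ge p_0$. Both may depend arbitrarily on the whole sample and on the latent regions. Assume only that

$$\mathbb E\frac1n\sum_{i:Y_i=0}|\tilde Z_i-Z_i|\le\sigma,\qquad\mathbb E\frac1n\sum_{i:\operatorname{dist}(T_i,S)\le\varepsilon}\Big(\frac{p_i}{\hat p_i}-1\Big)^2\le\kappa^2,$$

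where $p_i=p(T_i\mid\mathbf X_i)$ and $\hat p_i=\hat p(T_i\mid\mathbf X_i)$.

**Theorem 2** (Stability)**.** *Under (R) and (P), the estimator computed from $\tilde Z_i$ and $\hat p$ satisfies*

$$\operatorname{MISE}(\hat\mu)\le C\big[\Delta_n+\sigma\log(2+1/\sigma)+\psi(\kappa)\big].$$

*Proof.* Summing (11) over dyadic ranges of $N$ gives

$$\int_{G\cap\{N\le s\}}N^{-m/2}dt\le Cs,\qquad\int_{G\cap\{N>s\}}N^{-m/2-1}dt\le C\log(2+1/s).\tag{14}$$

With $\delta=|\tilde Z-Z|$, we claim that

$$\int_G|\Phi(t;T,\tilde Z)-\Phi(t;T,Z)|\,dt\le C\delta\log(2+1/\delta).\tag{15}$$

If $\delta>\ell/16$, bound the two terms separately by (9) and (14). If both points are within $\ell/8$ of $T$, both terms vanish.

In the remaining case, the segment $[Z,\tilde Z]$ stays at distance at least $\ell/16$ from $T$. Along it, $\nu$ and $N$ are Lipschitz, with some constant $C_1$. For doses where $N>2C_1\delta$ at $Z$, the value of $N$ changes by at most a factor of two along the segment. There, (9) bounds the difference by $C\delta N^{-m/2-1}$. For all other doses, $N\le3C_1\delta$ at both endpoints, and we bound the two terms separately. Now (14) proves (15).

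The pseudo-outcome actually computed is

$$\tilde y_i+\Big(\frac{p_i}{\hat p_i}-1\Big)\tilde y_i+\frac{(1-Y_i)\eta(T_i)}{\hat p_i}\big[\Phi(\cdot;T_i,\tilde Z_i)-\Phi(\cdot;T_i,Z_i)\big].$$

It suffices to bound the integrated Huber loss of each of the three averages, with the first centred at $\mu$.

The first is bounded by (13). For the second, $\tilde y_i=0$ unless $\operatorname{dist}(T_i,S)\le\varepsilon$. Convexity of $H$, Proposition 2 and concavity of $u\mapsto\psi(\sqrt u)$ then give $C\psi(\kappa)$. For the third, use $H(u)\le2|u|$, the bound (15), and concavity of the increasing function $u\log(2+1/u)$. □

The estimator does not need to know $\sigma$. Also, $\psi(n^{-1/2})\le C\Delta_n$ in every dimension, so a root-$n$ propensity estimate costs nothing in rate.

## 5 Limits of Experiments and of Explanations

An *adaptive design* chooses each $T_i\in\mathcal T$ from $\mathbf X_i$, the earlier records and independent randomization. Each unit is still observed once. Our lower bounds use only convex regions inside $G$, so the same populations satisfy (R) and (P) under every surrounding design.

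**Least favourable populations.** The following families are constructed in Appendix A.

**Lemma 3.** *For every sufficiently large $M$, there are laws $Q_\theta$ of compact convex subsets of $G$, indexed by $\theta\in[-1,1]^J$, whose response surfaces have the form $\mu_\theta=\mu_0+\sum_k\theta_ku_k$. They have three properties.*

1. *The $u_k$ are orthogonal in $L^2(G_0)$ for some $G_0\subset G$, and $\sum_k\|u_k\|_{G_0}^2\ge c\Delta_M$.*
2. *For every real vector $\theta$, $\|\sum_k\theta_ku_k\|_G^2\le C\Delta_M\|\theta\|_\infty^2$.*
3. *If $\theta$ and $\theta'$ differ only in coordinate $k$, the laws of $(Y,Z)$ at dose $t$ have Kullback–Leibler divergence at most $K_k(t)$. For all $t\in\mathcal T$,*

$$\sum_k\|u_k\|_{G_0}^2K_k(t)\le\frac CM\sum_k\|u_k\|_{G_0}^2.$$

**Theorem 3** (Lower bounds)**.** *Consider the worst-case MISE over populations of compact convex subsets of $G$. The following bounds hold for every estimator.*

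*(a) With exact recourse and any adaptive design, it is at least $c\Delta_n$.*

*(b) For $d\ge4$, this remains true over populations in which all units share one region.*

*(c) Let $d\ge2$. If only outcomes are recorded, and the doses do not depend on earlier outcomes, it is at least $cn^{-2/(d+1)}$.*

*(d) If the design gives no mass to a fixed ball in $G$, and reports may err by $\sigma\le1$, it is at least $c\sigma$. Here $c$ also depends on the ball.*

*In particular, for every surrounding design, the minimax MISE under (R) and (F) is of exact order $\Delta_n$.*

*Proof.* We prove (a) here and the other parts in Appendix A. We follow Assouad's method [11].

Take regions independent of $\mathbf X$, with law $Q_\omega$, where $\omega$ is uniform on $\{\pm1\}^J$. Let $P_\omega$ be the law of the data, and let $\omega^k$ be $\omega$ with coordinate $k$ flipped. Put $E=\sum_k\|u_k\|_{G_0}^2$.

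Project $\hat\mu-\mu_0$ onto each $u_k$ in $L^2(G_0)$, and use the sign of the coefficient to test $\omega_k$. By the inequalities of Bessel, Pinsker and Jensen, the Bayes risk is at least

$$\frac12\sum_k\|u_k\|_{G_0}^2\big(1-\mathbb E_\omega\operatorname{TV}(P_\omega,P_{\omega^k})\big)\ge\frac E2\Big(1-\sqrt{\bar K/2}\Big),\tag{16}$$

where $\bar K=E^{-1}\sum_k\|u_k\|_{G_0}^2\,\mathbb E_\omega\operatorname{KL}(P_\omega\|P_{\omega^k})$.

The assignment rule is the same under every $\omega$. The chain rule therefore bounds each divergence by $\mathbb E_{P_\omega}\sum_iK_k(T_i)$. Property 3 gives $\bar K\le Cn/M$. Taking $M$ to be a large constant multiple of $n$ and using property 1 proves (a). The last assertion follows from (a) and Theorem 1. □

For $d\ge4$, reaching a MISE of $\epsilon$ thus requires order $\epsilon^{-(d-1)/2}$ observational records with recourse. A non-adaptive trial without recourse needs at least order $\epsilon^{-(d+1)/2}$ units, even if it assigns the target doses directly. Part (d) shows that the dependence on $\sigma$ in Theorem 2 is optimal up to its logarithm.

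**Conditional dose response.** Let $\mathbf X$ be uniform on $[0,1]^{d_x}$. For fixed $\alpha\in(0,1]$ and $L>0$, assume that

$$\|\mu(\mathbf x,\cdot)-\mu(\mathbf x',\cdot)\|_{L^2(G)}\le L|\mathbf x-\mathbf x'|^\alpha.\tag{17}$$

The loss is now integrated over $\mathbf x$ as well. Constants may also depend on $\alpha$, $L$ and $d_x$.

**Theorem 4** (Minimax rate for the CADR)**.** *For a surrounding design, the minimax MISE under (R), (F) and (17) is of exact order*

$$n^{-\frac{2\alpha}{2\alpha+d_x}}\ \ (d\le2),\qquad\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+d_x}}\ \ (d=3),\qquad n^{-\frac{2\alpha}{(d-1)\alpha+d_x}}\ \ (d\ge4).$$

*Proof.* Partition the covariate space into cubes of side $b$, and put $n'=nb^{d_x}$. Choose $b$ so that $b^{2\alpha}\asymp\Delta_{n'}$. Then $b^{2\alpha}$ has the stated order.

For the upper bound, use the clipped mean within each cube, and $0$ in empty cubes. Condition on the covariates. In a cube with $k\ge1$ units, (12) and Proposition 2 show that we estimate the average of their surfaces $\mu(\mathbf X_i,\cdot)$ with risk at most $C\Delta_k$. By (17), the squared bias is at most $Cb^{2\alpha}$. Chebyshev's inequality gives $P(k<n'/2)\le4/n'\le C\Delta_{n'}$. Since $\Delta_k$ decreases in $k$, the total risk is at most $C(b^{2\alpha}+\Delta_{n'})$.

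For the lower bound, take independent signs $\omega_{B,k}$, one for each cube $B$ and each index $k$ of Lemma 3. At $\mathbf x\in B$, use the law $Q_{\theta(\mathbf x)}$ with

$$\theta_k(\mathbf x)=\omega_{B,k}\operatorname{dist}(\mathbf x,\partial B)/b.$$

Then $\|\theta(\mathbf x)-\theta(\mathbf x')\|_\infty\le\min(1,|\mathbf x-\mathbf x'|/b)$. By property 2, condition (17) holds when $M$ is a large enough constant multiple of $n'$.

The functions multiplying the signs are orthogonal on $[0,1]^{d_x}\times G_0$. Their squared norms sum to at least $c\Delta_M$. Each record concerns only one cube, so the averaged divergence in (16) is at most $Cn'/M$. After enlarging the constant multiple if necessary, (16) gives risk at least $c\Delta_{n'}$. □

## 6 Related Work

**Dose-response estimation without overlap.** The closest work is [1]. We take from it the causal reading of recourse, a positivity condition stated at boundary points, and estimation through a pseudo-outcome. Other approaches to positivity failure impose structure on the response surface or aim at bounds [12, 13, 14]. Plečko, Wang and Bareinboim [15] use the term recourse data for a different object: observations of one individual before and after an action.

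**Learning from counterfactual explanations.** Dissanayake and Dutta [4] obtain the asymptotic error $O(n^{-2/(d-1)})$ for one convex classifier with a $C^2$ boundary, using random polytopes [5]. For $d\ge4$ and under (P), Theorem 1 reaches that rate without convexity or a $C^2$ boundary, and when every explanation comes from a different classifier. Work on contrastive examples [16, 17] also concerns a single target concept.

**Stochastic geometry and set estimation.** Hug, Last and Weil [18] use Steiner formulas to study which features of a Boolean model are determined by distances and directions to nearest points. Our ray weights use the same polynomial structure. The Gauss kernel is a standard tool for inside–outside tests [19]. The parabolic scaling expressed by $N$ is familiar from curvelet analysis [20]. To our knowledge, the kernel (7) is new. The cap constructions in Appendix A are classical in set estimation, as is the exponent in Theorem 3(c) [21].

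## 7 Conclusion

One recourse per failed unit suffices to estimate a heterogeneous, multivariate dose-response surface at the rates (1), even at doses that are never assigned. A surrounding observational design already achieves the best rate available to any experiment that observes each unit once. From four treatments onward, heterogeneity between units affects only the constant.

## 8 Discussion

### 8.1 Limitations

**The cost is known and quadratic.** The inversion uses the fact that a recourse is normal to the boundary. Theorem 2 covers other costs only to the extent that they produce nearby reports. We also assume unconfoundedness, and $\rho$ limits how far we can extrapolate for non-convex regions.

**The dimension is fixed.** The constants deteriorate with $d$ and with the conditioning of $A$, which is poor when the treatment support is thin and distant. The results are theoretical, and we report no experiments.

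### 8.2 Potential societal implications

**More data do not correct systematic misreporting.** By Theorem 3(d), a shared bias in explanations leaves an error that no sample size removes. Conclusions about untested doses should therefore be accompanied by an external assessment of reporting error.

### 8.3 Future work

**Other costs and rough designs.** The minimax rate remains open for unknown costs that vary between units. It also remains open when the propensity is unknown and too rough to estimate at the accuracy that Theorem 2 requires.

## A Least favourable populations

Translation and dilation change only constants, so assume that $B(0,20)\subset G$.

### A.1 Proof of Lemma 3 for $d\le2$

Take $J=1$ and $G_0=G$. Let $R$ be $B(0,2)$ with probability $1/2+\theta/(4\sqrt M)$, and $B(0,1)$ otherwise. Then $u_1$ is the indicator of the annulus, divided by $4\sqrt M$. Even observing $R$ itself gives divergence at most $C/M$. All three properties follow.

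### A.2 Proof of Lemma 3 for $d\ge4$

Let $B$ be the closed unit ball. For any $d\ge2$ and any large $J$, we can choose $J$ disjoint caps

$$C_k=\{w\in B:w\cdot e_k\ge\cos\vartheta\},\qquad|e_k|=1,\qquad\vartheta\asymp J^{-1/m}.$$

Each has volume of order $\vartheta^{d+1}$. *Cutting* cap $k$ means intersecting with the half-space $\{w\cdot e_k\le\cos\vartheta\}$. Any collection of cuts leaves a convex region.

**A record at a given dose depends on at most one cut.** Let $t'$ be the projection of $t$ onto $B$. If $t'$ lies in no cap, it is the projection onto every cut region.

Suppose that $t'\in C_k$. Unless cutting cap $k$ removes it, $t'$ is again the projection. If it is removed, consider the projection of $t$ onto $B\cap\{w\cdot e_k\le\cos\vartheta\}$. This point lies on the cutting hyperplane, since otherwise it would minimize the distance locally, and hence globally, over $B$. It therefore belongs to $C_k$ and survives every other cut. This proves the claim.

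Take $J=\lceil M\rceil$ and $G_0=G$. Under $Q_\theta$, cut the caps independently, with probabilities $1/2-\theta_k/4$. Then $u_k=\mathbf 1_{C_k}/4$ almost everywhere, and

$$\sum_k\|u_k\|_G^2\asymp J\vartheta^{d+1}\asymp M^{-2/m}.$$

This gives properties 1 and 2. The claim lets us take $K_k(t)=C\,\mathbf 1\{t'\in C_k\}$. Since the caps have equal volume, property 3 follows.

### A.3 Proof of Lemma 3 for $d=3$

The logarithm arises from balls with random centre $w$ and random radius $s$.

**The family.** Let $f_1$ be the uniform density on $[-3\pi,3\pi]^3$, convolved with a smooth probability density supported in the unit ball. It equals a constant $f_*>0$ on $[-\pi-2,\pi+2]^3$. Its Fourier transform vanishes on $\mathbb Z^3\setminus\{0\}$. Let $f_2$ be a smooth density supported in $(1,2)$.

For a large fixed $k_0$, index the coordinates of $\theta$ by

$$\Xi=\{\xi\in\mathbb Z^3:\xi_1>0,\ k_0\le|\xi|\le M^{1/8}\}.$$

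Put $\epsilon_\xi=(|\xi|/M)^{1/2}$. Under $Q_\theta$, let $R=B(w,s)$, where $(w,s)$ has density

$$f_1(w)f_2(s)\Big[1+\sum_{\xi\in\Xi}\theta_\xi\epsilon_\xi\cos(\xi\cdot w+|\xi|s)\Big].\tag{18}$$

Each perturbation integrates to zero. Moreover, $\sum_\xi\epsilon_\xi\le CM^{-1/16}\le1/2$ for large $M$. Thus (18) is a probability density, and its bracket is at least $1/2$. All the balls lie in $B(0,20)$.

**Property 1.** The Fourier transform of $\mathbf 1_{B(0,s)}$ at a frequency of modulus $k$ is

$$b_s(k)=4\pi(\sin ks-ks\cos ks)/k^3.$$

On $G_0=[-\pi,\pi]^3$, therefore,

$$u_\xi(t)=f_*\epsilon_\xi\operatorname{Re}\Big[e^{i\xi\cdot t}\int f_2(s)e^{i|\xi|s}b_s(|\xi|)\,ds\Big].$$

These functions are orthogonal on $G_0$. Use $e^{iks}\cos ks=(1+e^{2iks})/2$ and integrate the oscillating part by parts. The integral in the last display becomes

$$-2\pi|\xi|^{-2}\int sf_2(s)\,ds+O(|\xi|^{-3}).$$

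For $k_0$ large, it follows that $\|u_\xi\|_{G_0}^2\asymp|\xi|^{-3}/M$. The sum over $\Xi$ has order $(\log M)/M$.

**Property 2.** We have $|b_s(k)|\le C(1+k)^{-2}$ for $s\in[1,2]$, and $\hat f_1$ decays faster than any power. The Fourier transform of $\sum_\xi\theta_\xi u_\xi$ at $\zeta\in\mathbb R^3$ is therefore bounded by

$$C\sum_{\xi\in\Xi}\sum_\pm|\theta_\xi|\,\epsilon_\xi\,|\xi|^{-2}\,(1+|\zeta\pm\xi|)^{-4}.$$

By Cauchy–Schwarz and Plancherel's theorem, the squared $L^2$ norm of $\sum_\xi\theta_\xi u_\xi$ is at most

$$C\sum_\xi\theta_\xi^2\epsilon_\xi^2|\xi|^{-4}\le C\Delta_M\|\theta\|_\infty^2.$$

**Property 3.** Fix $t\in\mathcal T$. Reveal the signed distance $D^*=|t-w|-s$ and the direction $\nu=(t-w)/|t-w|$. These determine $(Y,Z)$, so revealing them can only increase the divergence.

At $\theta=0$, the density of $(D^*,\nu)$ is $\int y(s)^2ds$, where

$$y(s)=(D^*+s)_+\sqrt{f_1\big(t-(D^*+s)\nu\big)f_2(s)}.$$

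Any nonnegative smooth function $f$ of compact support satisfies $|\nabla f|^2\le2f\sup\|\nabla^2f\|$, by Taylor's theorem. Its square root is therefore Lipschitz. Since $D^*$ ranges over a bounded interval, $y$ is uniformly bounded and uniformly Lipschitz, with support in $[1,2]$.

Along the path $w=t-(D^*+s)\nu$, the phase in (18) is a constant plus $s\Lambda$, where $\Lambda=|\xi|-\xi\cdot\nu$. Changing $\theta_\xi$ alters the density of $(D^*,\nu)$ by at most

$$2\epsilon_\xi\Big|\int y(s)^2e^{is\Lambda}ds\Big|\le C\epsilon_\xi\min(1,\Lambda^{-1})\Big(\int y(s)^2ds\Big)^{1/2}.$$

The bound with $\Lambda^{-1}$ uses one integration by parts and Cauchy–Schwarz.

Under every $\theta$, the density of $(D^*,\nu)$ is at least $\frac12\int y^2ds$. Bounding the divergence by the $\chi^2$ divergence, we may take

$$K_\xi(t)=C\epsilon_\xi^2\int_{\mathbb S^2}\min(1,\Lambda^{-2})\,d\nu\le\frac{C\epsilon_\xi^2}{|\xi|}=\frac CM.$$

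Here we used that $\Lambda$ is uniform on $[0,2|\xi|]$ when $\nu$ is uniform on $\mathbb S^2$. This completes the proof of Lemma 3. □

### A.4 Proof of Theorem 3(b)–(d)

**Part (b).** Take $J\ge2n$ caps as in A.2, with $J\asymp n$. Cut each according to a fair coin, and give the resulting region to every unit. Each record can be generated by revealing at most one coin, even under adaptive assignment. At least $J/2$ coins remain unrevealed and conditionally fair. Each contributes at least $\operatorname{Leb}(C_k)/4$ to the Bayes risk. The total is at least $cJ\vartheta^{d+1}\asymp n^{-2/m}$.

**Part (c).** Put $\vartheta=c_1n^{-1/(d+1)}$, with $c_1$ small. There are at least $c\vartheta^{-2}$ disjoint shells $\{s\cos\vartheta\le|t|\le s\}$ with $s\in[1,2]$. One of them receives at most $Cn\vartheta^2$ doses in expectation.

Place $J\asymp\vartheta^{-m}$ disjoint caps of $B(0,s)$ in that shell. Cut them by fair coins, and give the resulting region to every unit. An outcome depends on a coin only if its dose lies in the corresponding cap. For small $c_1$, we have $Cn\vartheta^2\le J/2$, so at least half the caps are unvisited in expectation. The Bayes risk is at least $cJ\vartheta^{d+1}\asymp n^{-2/(d+1)}$.

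**Part (d).** Inside the unassigned ball, take two concentric balls with radii $r_0$ and $r_0+c\sigma$, where $r_0$ is fixed and $c\le1$. Consider the two populations in which every unit has the first ball or every unit has the second. In both, let each unit report its nearest point in the smaller ball. All outcomes are zero, all reporting errors are at most $\sigma$, and the data have the same law. The two response surfaces have squared $L^2(G)$ distance of order $\sigma$. Every estimator therefore has MISE at least $c\sigma$ under one of them. □
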